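# Dirichlet processes conditioned to be stochastically ordered

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct, for every fixed $K\ge2$, the law of $K$ independent Dirichlet processes on $[0,1]$, with a common uniform parameter measure, conditioned to be stochastically ordered. The probability that the order holds at the points $i/m$ is asymptotic to $Cm^{-2\sigma_K}$, where $K-1.88<\sigma_K\le K-3/2$. Although this probability tends to zero, the conditioned laws converge, and the limit is the same for all sequences of grids with vanishing mesh. This settles a question raised by Guha, Roy and Roy in their work on Huff curves. The limit is a conjugate prior with full support on ordered families. Given $n$ observations from each of $K$ ordered continuous distributions satisfying a logarithmic tail condition, its posterior contracts at rate $n^{-1/2}$ in the supremum norm, even if the distributions touch or coincide. If the order is strict, a Bernstein–von Mises theorem holds. We also prove the power law for ordered running maxima anticipated by Ben-Naim, Krapivsky and Lemons, whose exponent is the same $\sigma_K$.

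**AMS 2000 subject classifications:** Primary 60G57, 62G20; secondary 60G70.

**Keywords and phrases:** Dirichlet process, stochastic ordering, non-intersecting paths, records, conjugate prior, Bernstein–von Mises theorem.

## 1. Introduction

We construct the law of $K$ independent Dirichlet processes given that their cumulative distribution functions (cdfs) never cross, and we study it as a prior. The question comes from the estimation of Huff curves, a family of nine ordered cdfs describing how rain accumulates during a storm [13].

With finitely many categories, stochastic order can be imposed by restricting independent Dirichlet priors to the ordered region, and this preserves conjugacy. For identically distributed Dirichlet processes [10] with a continuous base measure, the ordered region is a null set. Nonparametric priors have therefore been built in other ways: from products of cdfs [11], ordered latent variables [14], Pólya trees and Bernstein polynomials [15], and dependent Dirichlet processes [8]; see also [1]. Guha, Roy and Roy [13] retain the restriction but apply it only at the points $i/m$. They observe that their priors have a weak limit if the probability of the restriction has a positive limit. They bound this probability below by $(K!)^{-m}$ and leave the limit open.

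We show that the probability decays as an exact power of $m$, and that the priors converge all the same. Their limit does not depend on the grids, so conditioning on stochastic order has a canonical meaning. The limit keeps the conjugacy and large support of the Dirichlet process. Under the conditions of Section 3.3 it also keeps the root-$n$ posterior behavior.

For two curves, cyclic shifts are available for problems of this kind; see [5]. They do not extend to three or more. The theory of ordered random walks [7, 9] requires moment conditions and rests on a Brownian approximation, which gives the exponent $K(K-1)/4$. A Dirichlet process near an endpoint is instead dominated by its largest atom, and its logarithm resembles an extremal process, as in [17]. The closest earlier work is thus that of Ben-Naim, Krapivsky and Lemons [3] on ordered running maxima, reviewed in [12]. They solved the case $K=2$ and computed the exponent for $K=3$ from a factorization ansatz. For general $K$ they anticipated a power law, with exponent between $K-\sum_{j\le K}1/j$ and $K$. We prove that power law and locate its exponent in an interval of length $0.38$ for every $K$.

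Our proof splits the logarithm of a Dirichlet process exactly into a record process and an independent, pathwise bounded remainder. A Harnack inequality, uniform over all grids, then lets us use the ergodic theorem of [2], which builds on [4]. For the posterior we separate the curves by moving their boundary values, an idea taken from the theory of line ensembles [6].

## 2. Ordered Dirichlet processes

Fix $K\ge2$ and $\theta>0$, and let $\lambda$ be Lebesgue measure on $(0,1)$. Call $\alpha=(\alpha_1,\dots,\alpha_K)$ *admissible* if $\alpha_k=\theta\lambda+\mu_k$, where each $\mu_k$ is a finite measure with compact support in $(0,1)$. The basic case is $\mu_k=0$; the other cases arise as posteriors. Let $\Pi^\alpha$ be the law of $G=(G_1,\dots,G_K)$ with independent $G_k\sim DP(\alpha_k)$. We identify distributions with their cdfs and use the weak topology on $[0,1]$.

For $S\subset(0,1)$ let
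$$R(S)=\{G_1(t)\le\dots\le G_K(t)\text{ for all }t\in S\}.$$
A *grid* is a finite set $S\subset(0,1)$, and its mesh is the largest gap in $S\cup\{0,1\}$. Put $S_m=\{1/m,\dots,(m-1)/m\}$ and $R_m=R(S_m)$. Ties on a grid have probability zero. Hence the prior of [13] is the law of the values $G_k(i/m)$ under $\Pi^\alpha(\cdot\mid R_m)$, with $\alpha_k=\lambda$.

A *cut point* for $\alpha$ is a number $a\in(0,1/4]$ such that $(a,1-a)$ contains the supports of all the $\mu_k$. Let $\mathcal F_a=\sigma(G(t):a\le t\le1-a)$. Define the logarithmic gaps $x^\pm\in\mathbb R^{K-1}$ at the cut by
$$x^-_k=\log\frac{G_{k+1}(a)}{G_k(a)},\qquad x^+_k=\log\frac{1-G_{K-k}(1-a)}{1-G_{K-k+1}(1-a)}.$$

**Theorem 1.** *There are a number $\sigma_K$, depending only on $K$, and functions $H_a:\mathbb R^{K-1}\to[0,\infty)$, depending only on $K,\theta,a$, such that the following hold for every admissible $\alpha$.*

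*(i) $m^{2\sigma_K}\Pi^\alpha(R_m)\to C(\alpha)\in(0,\infty)$ as $m\to\infty$.*

*(ii) There is a law $\Pi^\alpha_\infty$ on $K$-tuples of probability distributions on $(0,1)$ such that, along every sequence of grids with mesh tending to zero,*
$$\Pi^\alpha(\cdot\mid R(S))\to\Pi_\infty^\alpha$$
*weakly, and in total variation on each $\mathcal F_a$.*

*(iii) If $a$ is a cut point, the density of $\Pi^\alpha_\infty$ with respect to $\Pi^\alpha$ on $\mathcal F_a$ is $W_a/C(\alpha)$, where*
$$W_a=\mathbf 1_{R([a,1-a])}\,H_a(x^-)H_a(x^+).$$

*(iv) Almost surely under $\Pi_\infty^\alpha$, each $G_k$ is discrete and $G_1(t)<\dots<G_K(t)$ for all $t\in(0,1)$.*

We call $\Pi^\alpha_\infty$ the *ordered Dirichlet process*. By (i) and (iv) it is singular with respect to $\Pi^\alpha$.

**Remark 1.** Replacing a cdf by its step approximation on $S_m$, or by its Bernstein polynomial of degree $m$, moves it by a Lévy distance that tends to zero uniformly. Thus the priors of [13] converge weakly to the ordered Dirichlet process, both as laws of step functions and as laws of Bernstein curves.

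### 2.1. The exponent

Consider $K$ independent sequences of i.i.d. variables with a common continuous distribution. Let $q_N$ be the probability that their running maxima are in increasing order at each of the times $1,\dots,N$.

**Theorem 2.** *(i) For every $K\ge2$, $N^{\sigma_K}q_N$ converges to a positive finite limit.*

*(ii) We have $\sigma_2=1/2$, the sequence $K-\sigma_K$ is strictly increasing, and*
$$3/2\le K-\sigma_K<1.88.$$

The calculation in [3] gives $\sigma_3=1.302931\ldots$; we do not use this value. Part (ii) shows that $K-\sigma_K$ converges. Its limit is less than the value $2$ suggested by the empirical formula $\sigma_K\approx(K-1)^2/K$ of [3]. For the nine Huff curves, the exponent $2\sigma_9$ lies between $14.24$ and $15$.

## 3. Bayesian estimation

### 3.1. Model

Let $G\sim\Pi_\infty^\alpha$. Given $G$, we observe independent variables
$$X_{k,i}\sim G_k,\qquad 1\le i\le n,\quad1\le k\le K.\tag{3.1}$$
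Let $\mathbb F_n=(\mathbb F_{1,n},\dots,\mathbb F_{K,n})$ be the empirical cdfs. For a tuple of functions, write $\|F\|=\max_k\sup_t|F_k(t)|$.

### 3.2. Prior support and conjugacy

**Theorem 3.** *Let $\alpha$ be admissible.*

*(i) If $F_1^*\le\dots\le F_K^*$ are continuous cdfs of distributions on $(0,1)$ and $U=\{\|G-F^*\|<\epsilon\}$ with $\epsilon>0$, then $\Pi^\alpha_\infty(U)>0$ and $\liminf_m\Pi^\alpha(U\mid R_m)>0$.*

*(ii) In model (3.1), a version of the posterior is $\Pi_\infty^{\alpha'}$, where $\alpha_k'=\alpha_k+\sum_i\delta_{X_{k,i}}$.*

Continuous ordered tuples are weakly dense among ordered tuples, so (i) gives full support.

**Remark 2.** For Huff curve regression, Lemma 4 of [13] bounds the prior mass of a fixed neighborhood below by a multiple of $(K!)^{-m}$. This is the source of their requirement that the sample size grow faster than the degree $m$. The Bernstein operator is a contraction in $\|\cdot\|$, so (i) replaces their bound by a positive constant for all large $m$.

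### 3.3. Posterior convergence

Take $\alpha_k=\theta\lambda$, and denote the posterior in Theorem 3 by $\Pi_\infty(\cdot\mid\mathbf X)$. Suppose that the $k$th sample is drawn from $F_k^*$. We use the following assumptions.

- A1: The $F_k^*$ are continuous, and $F_1^*\le\dots\le F_K^*$.
- A2: For a fixed $A<\infty$, $F_K^*(t)+1-F_1^*(1-t)\le A|\log t|^{-3}$ for $0<t\le1/2$.
- A3: $F_1^*(t)<\dots<F_K^*(t)$ for all $t\in(0,1)$.

Assumption A1 allows the curves to touch or coincide. Assumption A2 holds, for some $A$, whenever the cdfs are Hölder continuous at the endpoints.

**Theorem 4.** *(i) For every $M_n\to\infty$,*
$$\sup_{F^*}E_{F^*}\,\Pi_\infty\big(\|G-F^*\|>M_n/\sqrt n\ \big|\ \mathbf X\big)\to0,$$
*where the supremum is over all $F^*$ satisfying A1 and A2.*

*(ii) Under A1–A3, the posterior law of $\sqrt n(G-\mathbb F_n)$ converges weakly for the norm $\|\cdot\|$, in probability, to the law of $(\mathbb B_k\circ F_k^*)_{k\le K}$. Here the $\mathbb B_k$ are independent Brownian bridges.*

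## 4. Discussion

Restricting independent Dirichlet priors to the ordered region has a well-defined nonparametric limit. Because the grids in Theorem 1(ii) are arbitrary, a change of variable extends the construction to any common base distribution with a continuous, strictly increasing cdf on an interval.

Some questions remain. We have no closed form for $H_a$, or for $\sigma_K$ when $K\ge4$. When the true curves coincide, Theorem 4 gives the rate but not the limiting shape of the posterior. Theorem 4 concerns the sampling model (3.1), and we claim no rate for the regression model of [13].

## 5. Appendix

### 5.1. Proofs

We begin with some notation and seven lemmas. Constants $c,C>0$ depend only on $K$ and $\theta$ unless a subscript indicates otherwise. Put $d=K-1$, $O=[0,\infty)^d$ and $\mathbf 1=(1,\dots,1)$. Let $|\cdot|$ be the maximum norm and $V(y)=1+|y|^{K+1}$. For $u\in\mathbb R^K$ write $\partial u=(u_1-u_2,\dots,u_{K-1}-u_K)$, and let $e_k$ be the $k$th unit vector of $\mathbb R^K$.

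Take $K$ independent Poisson clocks of rate one. Each ring carries an independent standard exponential mark. The *gap process* $Y$ in $\mathbb R^d$ follows $Y'=-Y$ between rings, and jumps by $z\,\partial e_k$ when clock $k$ rings with mark $z$. Such a ring raises coordinate $k$ and lowers coordinate $k-1$, when these exist. The process is nondecreasing in its starting point $y$, and
$$|Y_\tau|\le e^{-\tau}|y|+(\text{sum of the marks up to time }\tau).\tag{5.1}$$
The last term has all moments. Define
$$P_\tau f(y)=E_y[f(Y_\tau);\ Y_u\in O\text{ for all }u\in[0,\tau]].$$
For a finite set or bounded interval $T\subset(0,\infty)$, let
$$f^T_\tau(y)=P(Y_u\in O\text{ for all }u\in T\cap(\tau,\infty)\mid Y_\tau=y).$$
This is a nondecreasing function of $y\in\mathbb R^d$.

**Lemma 1.** *For all $T,\tau,y$, we have $f^T_\tau(y)\le CV(y)f_\tau^T(0)$.*

*Proof.* Let $\nu_r$ be the uniform law on $[r/2,r]^d$. We first show that
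$$P_1(y,\cdot)\ge c_r\nu_r\qquad\text{for }y\in[0,r]^d.\tag{5.2}$$
Require that during $[0,1]$ clocks $1,\dots,d$ ring once each, in that order, and that clock $K$ does not ring. Then $Y_1=y/e+\partial w$ with $w_K=0$. Given the ring times, $w_1,\dots,w_d$ are independent exponentials with rates in $[1,e]$. Each coordinate jumps up before it jumps down, so the path stays in $O$ whenever $Y_1\in O$. A value $y'\in[r/2,r]^d$ corresponds to $w_k=\sum_{j\ge k}(y_j'-y_j/e)\in(0,dr]$, with Jacobian one. This proves (5.2).

Let $\kappa=e^{-K-1/2}$. By (5.1), $\limsup_{|y|\to\infty}E_yV(Y_1)/V(y)\le e^{-K-1}$, and $V(Y_1)$ is uniformly integrable for $y$ in bounded sets. We can therefore fix $r$ such that
$$E_yV(Y_1)\le\kappa V(y)\ \text{ if }|y|>r,\qquad E_y[V(Y_1);|Y_1|>r]\le\kappa V(y)\ \text{ for all }y.\tag{5.3}$$

Put $M_\tau=\sup_yf^T_\tau(y)/V(y)\le1$. Monotonicity and (5.3) give
$$f^T_\tau(y)\le E_yf^T_{\tau+1}(Y_1)\le f^T_{\tau+1}(r\mathbf 1)+\kappa M_{\tau+1}V(y).$$
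By (5.2) with $2r$ in place of $r$, we have $f^T_{\tau+1}(r\mathbf 1)\le Cf^T_\tau(0)$. The event of no ring in unit time gives $f^T_{\tau+1}(0)\le e^Kf^T_\tau(0)$. Iterating, $M_\tau\le Cf^T_\tau(0)\sum_{j\ge0}(\kappa e^K)^j$, and the series converges. □

**Lemma 2.** *There are $\sigma=\sigma_K$, $\omega>0$, a probability measure $\gamma$ on $O$ with $\gamma(V)<\infty$, and a nondecreasing function $h\le CV$ on $O$ with $h(0)>0$, such that $\gamma P_\tau=e^{-\sigma\tau}\gamma$, $P_\tau h=e^{-\sigma\tau}h$, and*
$$|e^{\sigma\tau}P_\tau f-\gamma(f)h|\le Ce^{-\omega\tau}V\qquad\text{whenever }|f|\le V.\tag{5.4}$$

*Proof.* We use Theorem 2.1(i) of [2], with their $\psi$ equal to one. It applies to a sub-Markov semigroup and a function $V\ge1$ for which $\sup_yP_\tau V(y)/V(y)$ is locally bounded in $\tau$. Suppose that $V$ is bounded on a set $D$, that $\nu$ is a probability measure on $D$, and that for some $0<\kappa<\kappa'$,
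$$P_1V\le\kappa V+C\mathbf 1_D,\quad P_11\ge\kappa',\quad P_1(y,\cdot)\ge c\nu\ \ (y\in D),\quad\nu(P_j1)\ge c\sup_DP_j1\ \ (j\ge1).$$
The theorem then gives $\sigma,\omega,\gamma$ and $0\le h\le CV$, with $\gamma(V)<\infty$ and $\gamma(h)=1$, satisfying the two eigenvalue equations and (5.4).

Take $D=[0,r]^d$, $\nu=\nu_r$ and $\kappa'=e^{-K}$. Local boundedness follows from (5.1). The four conditions follow, in order, from (5.3), the event of no ring, (5.2), and Lemma 1 with $T=(0,j]$ together with monotonicity. Finally, $h=\lim_je^{\sigma j}P_j1$ is nondecreasing. Lemma 1 gives $h\le CVh(0)$, so $h(0)>0$. □

Set $h=0$ outside $O$, so that (5.4) holds on $\mathbb R^d$. With a grid $S$ we always associate $T=\{-\log t:t\in S\}$ and $Z_S=\gamma(f_0^T)>0$.

**Lemma 3.** *(a) For every grid and every $\tau\ge0$, $f^T_\tau\le Ce^{\sigma\tau}Z_SV$.*

*(b) As the mesh tends to zero, $f^T_\tau(y)/Z_S\to e^{\sigma\tau}h(y)$ for all $\tau\ge0$ and $y\in\mathbb R^d$.*

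*(c) $m^\sigma Z_{S_m}$ increases to a finite limit $z_\infty$.*

*Proof.* Put $w(\tau)=\gamma(f_\tau^T)\ge f^T_\tau(0)$. By Lemma 1, $f^T_\tau\le Cw(\tau)V$. Fix $\tau$ and $\ell>0$. Let $D_T$ be the event that $Y$ is outside $O$ at some time in $[0,\ell]$, but is in $O$ at all times of $(T-\tau)\cap(0,\ell]$. The Markov property gives
$$0\le f^T_\tau(y)-P_\ell f^T_{\tau+\ell}(y)\le Cw(\tau+\ell)\,E_y[V(Y_\ell);D_T].\tag{5.5}$$
Integrating against $\gamma$,
$$0\le\frac{w(\tau)}{w(\tau+\ell)}-e^{-\sigma\ell}\le CE_\gamma[V(Y_\ell);D_T].\tag{5.6}$$
The left inequality gives $w(\tau)\le e^{\sigma\tau}Z_S$, which proves (a).

Once outside $O$, the process stays outside until the next ring. Hence $\mathbf 1_{D_T}\to0$ almost surely as the mesh tends to zero, and the expectations in (5.5) and (5.6) tend to zero. In particular $w(\tau)/Z_S\to e^{\sigma\tau}$. Now apply (5.4) to $f^T_{\tau+\ell}/w(\tau+\ell)$, which is at most $CV$ and has $\gamma$-integral one. We obtain
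$$\limsup|f^T_\tau(y)/w(\tau)-h(y)|\le Ce^{-\omega\ell}V(y).$$
Letting $\ell\to\infty$ proves (b).

For (c), take $S=S_{m+1}$, $\tau=0$ and $\ell=\log(1+1/m)$. Then $w(0)=Z_{S_{m+1}}$, $w(\ell)=Z_{S_m}$ and $T\cap(0,\ell]=\{\ell\}$. Starting in $O$, the event $D_T$ requires at least two rings. The right side of (5.6) is therefore at most $C\ell^2$, and
$$1\le\frac{(m+1)^\sigma Z_{S_{m+1}}}{m^\sigma Z_{S_m}}\le1+\frac C{m^2}.\qquad\square$$

The next lemma is a process version of the classical factorization of a gamma variable of shape $s$ into a variable of shape $s+1$ and a power of a uniform variable. Let $\Lambda_k,\Lambda'_k$ be independent standard gamma processes, independent of the clocks. For $0<t\le a\le1$ let
$$J_k(t)=\theta^{-1}\sum e^uz_u,$$
where the sum is over the rings $u\in(-\log a,-\log t]$ of clock $k$, with marks $z_u$.

**Lemma 4.** *On $(0,a]$, the processes*
$$\log\frac{\Lambda_k(\theta a)}{\Lambda_k(\theta t)}\qquad\text{and}\qquad J_k(t)+\log\frac{\Lambda_k'(1+\theta a)}{\Lambda_k'(1+\theta t)}$$
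*have the same finite-dimensional distributions. Each moment of $t\log\{\Lambda_k(\theta a)/\Lambda_k(\theta t)\}$ is bounded uniformly in $0<t\le a\le1$.*

*Proof.* Both processes have independent increments, by the independence of gamma sums and ratios. For $s<t$ and $p>0$, the Poisson formula gives
$$Ee^{-p(J_k(s)-J_k(t))}=\exp\Big(-\int_s^t\frac{p\,dv}{v(\theta v+p)}\Big)=\frac{s(\theta t+p)}{t(\theta s+p)}=\frac st+\Big(1-\frac st\Big)\frac{\theta s}{\theta s+p}.\tag{5.7}$$
The corresponding transform for the first process is the beta moment
$$\frac{\Gamma(\theta s+p)\Gamma(\theta t)}{\Gamma(\theta s)\Gamma(\theta t+p)}=\frac{s(\theta t+p)}{t(\theta s+p)}\cdot\frac{\Gamma(1+\theta s+p)\Gamma(1+\theta t)}{\Gamma(1+\theta s)\Gamma(1+\theta t+p)}.$$
This proves the identity. By (5.7), $\theta tJ_k(t)$ is stochastically smaller than a standard exponential. The remaining term is at most $\log\{\Lambda_k'(1+\theta)/\Lambda_k'(1)\}$, which has all moments. □

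For a grid $S$ and $x\in\mathbb R^d$, define
$$\psi_{a,S}(x)=P\Big(x+\partial\Big(\log\frac{\Lambda_k(\theta a)}{\Lambda_k(\theta t)}\Big)_{k\le K}\in O\ \text{ for all }t\in S\cap(0,a)\Big),$$
and put $H_a(x)=\limsup_mm^\sigma\psi_{a,S_m}(x)$.

**Lemma 5.** *(a) $\psi_{a,S}(x)\le Ca^{-\sigma}Z_SV(ax)$, and so $H_a(x)\le Ca^{-\sigma}V(ax)$.*

*(b) If $\min_kx_k\ge\delta>0$, then $H_a(x)\ge ca^{-\sigma}(1-e^{-\delta})^{K\theta}$.*

*(c) Along any sequence of grids with vanishing mesh, $z_\infty\psi_{a,S}(x)/Z_S\to H_a(x)$ for Lebesgue-almost every $x$.*

*Proof.* Take left-continuous versions of the $\Lambda_k'$, and put
$$\xi(t)=\partial J(t),\qquad\rho(t)=\partial\Big(\log\frac{\Lambda_k'(1+\theta a)}{\Lambda_k'(1+\theta t)}\Big)_{k\le K},\qquad\eta(t)=\max_k\log\frac{\Lambda_k'(1+\theta t)}{\Lambda_k'(1)}.$$
Then $|\rho(s)-\rho(t)|\le\eta(t)$ for $s\le t$, and $\eta(t)\to0$ almost surely as $t\downarrow0$. Moreover, $\theta t(x+\xi(t))$ is the gap process at time $-\log t$, started from $\theta ax$ at time $-\log a$. By Lemma 4, $\psi_{a,S}(x)=E\psi_S^\rho(x)$, where
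$$\psi^\rho_S(x)=P(x+\rho(s)+\xi(s)\in O\text{ for all }s\in S\cap(0,a)\mid\Lambda').$$
Since $|\rho|\le\eta(a)$,
$$f^T_{-\log a}\big(\theta a(x-\eta(a)\mathbf 1)\big)\le\psi_S^\rho(x)\le f^T_{-\log a}\big(\theta a(x+\eta(a)\mathbf 1)\big).\tag{5.8}$$
Parts (a) and (b) follow from Lemma 3, because $\eta(a)$ has uniformly bounded moments and $P(\eta(a)\le\delta)=(1-e^{-\delta})^{K\theta a}$.

For (c), fix the sequence of grids and condition on $\Lambda'$. Choose $t\in(0,a)$ belonging to none of the grids. Let $\psi_S^{\rho,t}$ be defined as $\psi_S^\rho$, with $\rho(s)$ replaced by $\rho(s\vee t)$. The Markov property gives
$$\psi_S^{\rho,t}(x)=E\Big[f^T_{-\log t}\big(\theta t(x+\rho(t)+\xi(t))\big);\ x+\rho+\xi\in O\text{ on }S\cap(t,a)\ \Big|\ \Lambda'\Big].$$
By left continuity, the indicator here converges to that of staying in $O$ on $(t,a]$. Lemma 3 and dominated convergence show that $\psi_S^{\rho,t}(x)/Z_S$ converges for every $x$. Also,
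$$\psi_S^\rho(x)\le\psi_S^{\rho,t}(x+\eta(t)\mathbf 1)\le\psi_S^\rho(x+2\eta(t)\mathbf 1).$$
Let $\underline g$ and $\overline g$ be the lower and upper limits of $\psi_S^\rho/Z_S$. They are finite and nondecreasing. Taking $t$ small gives $\overline g(x)\le\underline g(x+\delta\mathbf 1)$ for every $\delta>0$. On each line parallel to $\mathbf 1$, the two functions therefore agree except at the countably many discontinuities of $\underline g$. Hence they agree almost everywhere.

Fubini's theorem and the domination supplied by (5.8) now show that $\psi_{a,S}(x)/Z_S$ converges for almost every $x$. Interlacing the given sequence with $(S_m)$ identifies the limit as $H_a(x)/z_\infty$. □

**Lemma 6.** *With $\sigma_1=0$, we have $\sigma_K<\sigma_{K-1}+1$ for all $K\ge2$.*

*Proof.* Let $h'$ be the eigenfunction for $K-1$ curves, regarded as a function of $y_1,\dots,y_{K-2}$. For $K=2$ take $h'=1$. Then $0<h'\le CV$ on $O$.

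If clock $K$ does not ring, the last coordinate stays nonnegative. This event therefore contributes exactly $e^{-1-\sigma_{K-1}}h'(y)$ to $P_1h'(y)$. Its complement contributes a positive amount, since all the clocks may ring once, in order, with decreasing values of $e^uz_u$. Thus $P_1h'>e^{-1-\sigma_{K-1}}h'$ on $O$. Integrate against $\gamma$. □

The last lemma concerns the posterior of Section 3.3. Fix distinct observations in $(a,1-a)$, with $a\le1/4$ and $n\ge2$. Let $B=(B_1,\dots,B_K)$ be the Bayesian bootstrap: independently for each $k$, $B_k$ puts $\mathrm{Dirichlet}(1,\dots,1)$ weights on sample $k$. Define
$$p(s)=P(B_k\le B_{k+1}+s\text{ on }[0,1]\text{ for all }k<K).$$

**Lemma 7.** *There are $s_0,L>0$, depending only on $K$ and $\theta$, with the following property. If $1/n\le s\le s_0$ and $p(s)\ge1/2$, then a posterior draw $G$ can be coupled with two copies $B^-,B^+$ of $B$ so that*
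$$B_k^--Ls\le G_k\le B_k^++Ls\qquad\text{for all }k,$$
*outside an event of probability at most $2(1-p(s))+Ca^{-2K}(\log n)^{2K+2}e^{-ns}$.*

*Proof.* Write $G_k=\zeta_k+(1-\beta_k)B_k$, where $\zeta_k$ is the part of $G_k$ off sample $k$ and $\beta_k$ is its total mass. Under the unrestricted posterior $\Pi^{\alpha'}$, the objects $\beta_k\sim\mathrm{Beta}(\theta,n)$, $\zeta_k/\beta_k\sim DP(\theta\lambda)$ and $B_k$ are independent. By Theorem 1(iii), whose proof does not use this lemma, the ordered posterior has density proportional to $W_a$ on $\mathcal F_a$.

*Step 1: the masses $\beta_k$ are small.* Expectations in this step are under $\Pi^{\alpha'}$. Let $u_k^-,u_k^0,u_k^+$ be the $\zeta_k$-masses of $(0,a]$, $(a,1-a]$ and $(1-a,1)$. Take $s_0=1/(16K+22)$ and consider the events
$$0\le u_k^--8ks\le s,\qquad u_k^0\le s,\qquad0\le u_k^+-8(K+1-k)s\le s.\tag{5.9}$$
The vector $(u_k^-,u_k^0,u_k^+,1-\beta_k)$ is Dirichlet with parameters $(\theta a,\theta(1-2a),\theta a,n)$. On (5.9) we have $\beta_k\le(8K+11)s\le1/2$. Integrating the density, and using $1/\Gamma(\theta a)\ge ca$ and $\Gamma(n+\theta)/\Gamma(n)\ge cn^\theta$, shows that (5.9) has probability at least $ca^2(ns)^\theta e^{-Cns}$ for each $k$.

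Suppose that (5.9) holds for all $k$, together with the independent event defining $p(s)$. On $[a,1-a]$,
$$G_{k+1}-G_k\ge(u_{k+1}^--u_k^--u_k^0)-s-|\beta_{k+1}-\beta_k|\ge6s-s-3s>0.$$
Also, every coordinate of $x^\pm$ is at least $\log(1+7/(8K))$. Lemma 5(b) gives
$$EW_a\ge ca^{2K-2\sigma}e^{-C_1ns}.\tag{5.10}$$

For an upper bound, note that
$$|x^-|\le\max_k\{-\log\beta_k-\log(\zeta_k(a)/\beta_k)\},$$
and similarly for $x^+$. The $q$th moment of $-\log\beta_k$ is at most $C_q(\log n)^q$. Lemmas 4 and 5(a) therefore give $(EW_a^2)^{1/2}\le Ca^{-2\sigma}(\log n)^{2K+2}$. The gamma representation of $\beta_k$ and the exponential Markov inequality give
$$P(\beta_k>r)\le2^\theta(1+r/2)^{-n}\le2^\theta e^{-nr/3},\qquad0<r\le1.$$
Put $L_0=6(C_1+1)$. By Cauchy–Schwarz and (5.10),
$$\Pi_\infty(\max_k\beta_k>L_0s\mid\mathbf X)\le Ca^{-2K}(\log n)^{2K+2}e^{-ns}.$$

*Step 2: moving the boundary values.* Condition on the $\beta_k$ and on the functions $\zeta_k$ on $[a,1-a]$, and suppose that $\max_k\beta_k\le L_0s$. This fixes $x^\pm$. Let $v_{k,j}$ be the $G_k$-mass of the $j$ smallest observations in sample $k$, and put $N_k=n\mathbb F_{k,n}$. Under the ordered posterior, $v$ is conditionally uniform on the polytope $Q$ defined by
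$$v_{k,j}\le v_{k,j+1},\qquad v_{k,N_k(t)}-v_{k+1,N_{k+1}(t)}\le\zeta_{k+1}(t)-\zeta_k(t)\quad(a\le t\le1-a),\tag{5.11}$$
with boundary values $v_{k,0}=0$ and $v_{k,n}=1-\beta_k$.

Define $Q^\pm$ by the same inequalities, with both boundary values in row $k$ shifted by
$$s_k^+=k(2L_0+1)s\qquad\text{or}\qquad s_k^-=(k-K-1)(2L_0+1)s.$$
The uniform law on $Q^\pm$ is that of the successive values of $s_k^\pm+(1-\beta_k)B_k$, conditioned on (5.11). Since $|\zeta_k-\beta_kB_k|\le L_0s$, the conditioning event contains the event defining $p(s)$. Removing the conditioning thus changes the law by at most $1-p(s)$ in total variation.

We use the continuous Holley inequality [16]: if probability densities $f,g$ on a Euclidean space satisfy $f(v)g(w)\le f(v\wedge w)g(v\vee w)$, then $g$ stochastically dominates $f$. Inequalities of the form (5.11) are preserved by coordinatewise minima and maxima. Hence $v\in Q$ and $w\in Q^+$ imply $v\wedge w\in Q$ and $v\vee w\in Q^+$. The same holds for the pair $Q^-,Q$. By Strassen's theorem [19], the three uniform laws can be coupled so that $v^-\le v\le v^+$.

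Finally, $0\le G_k(t)-v_{k,N_k(t)}\le\beta_k$ on all of $[0,1]$. The lemma follows with $L=K(2L_0+1)+L_0$. □

#### 5.1.1. Proof of Theorem 1

Fix a cut point $a$. Under $\Pi^\alpha$, the normalized restrictions of the $G_k$ to $(0,a]$ and $(1-a,1)$ are mutually independent Dirichlet processes, independent of $\mathcal F_a$. Reflecting the right end and reversing the labels there gives
$$\Pi^\alpha(R(S)\mid\mathcal F_a)=\mathbf 1_{R(S\cap[a,1-a])}\,\psi_{a,S}(x^-)\,\psi_{a,1-S}(x^+).$$
As the mesh tends to zero, the indicator converges almost surely to $\mathbf 1_{R([a,1-a])}$. This uses right continuity and the absence of an atom at $1-a$. The vectors $x^\pm$ have Lebesgue densities and all moments. Lemma 5 and dominated convergence give
$$\frac{z_\infty^2}{Z_SZ_{1-S}}\,\Pi^\alpha(R(S)\mid\mathcal F_a)\to W_a\qquad\text{in }L^1(\Pi^\alpha).\tag{5.12}$$

Put $C(\alpha)=EW_a$. By (5.12) it does not depend on $a$. It is positive by Lemma 5(b), because with positive probability $G_k(1-a)<G_{k+1}(a)$ for every $k<K$. Lemma 3(c) now proves (i).

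Dividing (5.12) by its expectation gives convergence in total variation on $\mathcal F_a$, with the density in (iii). These limits are consistent as $a\downarrow0$. By Kolmogorov's theorem they define a law $\Pi_\infty^\alpha$ on ordered tuples of nondecreasing right-continuous functions from $(0,1)$ to $[0,1]$.

We must check that no mass escapes to the endpoints. Fix $a$ and let $t=1/m<a$. In $R_m$, drop the interior constraints and the constraints to the left of $a$ that involve $G_K$. The ratio $G_K(t)/G_K(a)$ has mean $t/a$ and is independent of the remaining constraints. Lemmas 3(c) and 5(a), used for $K-1$ curves on the left and $K$ curves on the right, give
$$E[G_K(t);R_m]\le C_{\alpha,a}\,m^{-1-\sigma_{K-1}-\sigma_K}.$$
Now use $t$ as the cut point. By Lemma 5(a), $W_t\le Cm^{2\sigma_K}\mathbf 1_{R_m}V(tx^-)V(tx^+)$, with the gaps evaluated at $t$. By Lemma 4, each moment of the last two factors is bounded in $m$. Hölder's inequality gives, for $0<\epsilon<1$,
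$$E[G_K(t)W_t]\le C_{\alpha,a,\epsilon}\,m^{2\sigma_K-(1-\epsilon)(1+\sigma_{K-1}+\sigma_K)}.$$
By Lemma 6 this tends to zero if $\epsilon$ is small. Thus $G_K(0+)=0$ almost surely under $\Pi_\infty^\alpha$, and the same holds for every $G_k$. By reflection, $G_k(1-)=1$.

Two cdfs that agree on $[a,1-a]$ are within Lévy distance $a$. Convergence on every $\mathcal F_a$ therefore implies weak convergence. This completes (ii) and (iii).

Discreteness follows from (iii). For strict order, represent $G_{k+1}$ under $\Pi^\alpha$ as a normalized gamma measure. With everything else fixed, $\inf_{[a,1-a]}(G_{k+1}-G_k)$ is strictly increasing in the gamma mass of $(0,a]$. This mass has a density, so the infimum is zero with probability zero. By (iii) the infimum is positive almost surely under $\Pi^\alpha_\infty$. Let $a\downarrow0$. □

#### 5.1.2. Proof of Theorem 2

(i) A decreasing transformation turns the running maxima into running minima $M_k(i)$ of standard exponentials. By lack of memory, $M_k(i)-M_k(i+1)$ is independent of $(M_k(j))_{j>i}$. It is zero with probability $i/(i+1)$, and otherwise exponential with rate $i$. By (5.7), these are the increments of $J_k$ on $S_N\cup\{1\}$ when $a=1$ and $\theta=N$.

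The vector $\varepsilon=(NM_k(N))_{k\le K}$ has independent standard exponential coordinates. Hence, with $S=S_N$,
$$q_N=E[f_0^T(\partial\varepsilon);\ \partial\varepsilon\in O].$$
Lemma 3 gives $N^\sigma q_N\to z_\infty Eh(\partial\varepsilon)\in(0,\infty)$.

(ii) For $K=2$, equation (6) of [3] gives $q_N=4^{-N}\binom{2N}N$, so $\sigma_2=1/2$. Strict monotonicity of $K-\sigma_K$ is Lemma 6. It remains to prove the upper bound.

For $y\in O$ put
$$\mathcal Af(y)=\sum_{k=1}^K\int_0^\infty e^{-z}f(y+z\,\partial e_k)\,\mathbf 1\{y+z\,\partial e_k\in O\}\,dz.$$
Let $\Phi(u)=u+\frac2{15}u^2$ and $\varphi=\Phi'+\frac38\Phi$, so that $\varphi(u)=1+\frac{77}{120}u+\frac1{20}u^2$. Define
$$f(y)=\varphi(y_1)\exp\big(\tfrac58y_2+y_3+\dots+y_d\big)\ge1.$$
Coordinates that do not exist are omitted, which only reduces the jump terms below. We bound $\mathcal Af-y\cdot\nabla f$ in three groups.

After division by the exponential factor, clocks 1 and 2 and the drift of $y_1=u$ contribute at most
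$$\varphi+\varphi'+\varphi''+\Phi-u\varphi'=\frac{209}{120}+\frac{11}{10}u+\frac1{12}u^2\le\frac74\varphi(u).$$
Here we used $\int_0^ue^{-3z/8}\varphi(u-z)\,dz=\Phi(u)$. After division by $f$, clock 3 and the drift of $y_2$ contribute at most
$$\sup_{u\ge0}\Big\{\frac85(1-e^{-5u/8})-\frac58u\Big\}=\frac35-\log\frac85.$$
For $j\ge3$, clock $j+1$ and the drift of $y_j$ contribute at most $1-e^{-y_j}-y_j\le0$. Therefore
$$\mathcal Af-y\cdot\nabla f\le bf,\qquad b=\frac74+\frac35-\log\frac85<1.88.$$

Differentiating $s\mapsto e^{b(\tau-s)}f(e^{-s}y)$ and integrating over $[0,\tau]$ gives
$$e^{b\tau}f(y)\ge1+\int_0^\tau e^{b(\tau-s)}\mathcal Af(e^{-s}y)\,ds.$$
Let $g_j(\tau,y)$ be $e^{K\tau}$ times the probability of staying in $O$ up to time $\tau$ with at most $j$ rings. Then $g_0=1$, and conditioning on the first ring gives
$$g_{j+1}(\tau,y)=1+\int_0^\tau[\mathcal Ag_j(\tau-s,\cdot)](e^{-s}y)\,ds.$$
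By induction, $g_j(\tau,y)\le e^{b\tau}f(y)$. Thus $P_\tau1(0)\le e^{(b-K)\tau}$. Since $P_\tau1(0)\sim h(0)e^{-\sigma\tau}$, we conclude that $K-\sigma_K\le b$. □

#### 5.1.3. Proof of Theorem 3

(i) We may assume $\epsilon<1$. Let $\delta=\epsilon/4$, and choose a cut point with $F_K^*(a)<\delta$ and $1-F_1^*(1-a)<\delta$. Let $U'\in\mathcal F_a$ be the event
$$\Big|G_k(t)-(1-\delta)F_k^*(t)-\frac{\delta k}{K+1}\Big|<\frac\delta{2K+2}\qquad\text{for all }k\text{ and }t\in[a,1-a].$$
Uniform continuity of $F^*$ and positivity of Dirichlet densities on a fine partition give $\Pi^\alpha(U')>0$. On $U'$ the curves are strictly ordered on $[a,1-a]$, so $W_a>0$ by Lemma 5(b). Monotonicity of cdfs gives $U'\subset U$. Both assertions follow from Theorem 1.

(ii) By induction it suffices to treat one observation from $G_k$. Let $\alpha^x$ be obtained by adding $\delta_x$ to $\alpha_k$, and let $\bar\alpha_k$ be $\alpha_k$ normalized. Take a cut point $a$, a bounded $\mathcal F_a$-measurable $\Psi$, and a Borel set $D\subset(a,1-a)$. Ferguson's conjugacy formula [10] gives
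$$\int\Psi W_a\,G_k(D)\,d\Pi^\alpha=\int_D\Big(\int\Psi W_a\,d\Pi^{\alpha^x}\Big)\bar\alpha_k(dx).$$
For $x\in D$, the number $a$ is also a cut point for $\alpha^x$, and the functional $W_a$ is the same for both parameters. Hence
$$\int\Psi\,G_k(D)\,d\Pi_\infty^\alpha=\int_D\Big(\int\Psi\,d\Pi_\infty^{\alpha^x}\Big)\frac{C(\alpha^x)}{C(\alpha)}\,\bar\alpha_k(dx).$$
Letting $a\downarrow0$ and using a monotone class argument extends this to all bounded measurable $\Psi$ and all Borel $D\subset(0,1)$. This is the required disintegration. □

#### 5.1.4. Proof of Theorem 4

Take $a=\exp(-n^{2/5})$. By A1 and A2, the observations are distinct and lie in $(a,1-a)$, except with probability at most $KAn^{-1/5}$. If $s\ge n^{-11/20}$, the term $Ca^{-2K}(\log n)^{2K+2}e^{-ns}$ in Lemma 7 tends to zero.

(i) We can write $B_k(t)=U_{k,(N_k(t))}$, where the $U_{k,(j)}$ are the order statistics of $n-1$ uniform variables, with $U_{k,(0)}=0$ and $U_{k,(n)}=1$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to these variables and to the data. It shows that $\sqrt n\|B-F^*\|$ is tight under the joint law, uniformly in $F^*$.

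We may assume $M_n\le n^{1/4}$. Put $s=M_n/(2L\sqrt n)$. By A1, the event defining $p(s)$ contains $\{\|B-F^*\|\le s/2\}$. Thus $E_{F^*}(1-p(s))\to0$ uniformly. Lemma 7 gives
$$\|G-F^*\|\le\max_\pm\|B^\pm-F^*\|+\frac{M_n}{2\sqrt n}$$
with probability tending to one uniformly, which proves (i).

(ii) For almost every data sequence, $\sqrt n(B-\mathbb F_n)$ converges in conditional law to $(\mathbb B_k\circ F_k^*)_k$; see [18]. Together with Donsker's theorem, this shows that under the joint law $\sqrt n(B-F^*)$ converges to a continuous process vanishing at $0$ and $1$. By A3, $\sqrt n(F_{k+1}^*-F_k^*)\to\infty$ uniformly on compact subsets of $(0,1)$. Consequently
$$\sqrt n\,\sup_t\,(B_k(t)-B_{k+1}(t))^+\to0\qquad\text{in probability}.$$
We can therefore choose $s_n\ge n^{-11/20}$ with $\sqrt n\,s_n\to0$ and $p(s_n)\to1$ in probability.

Every subsequence has a further subsequence along which, almost surely, $p(s_n)\to1$ and the data eventually lie in $(a,1-a)$. Fix such a data sequence, for which the bootstrap limit also holds. In the coupling of Lemma 7 put $\Xi_n^\pm=\sqrt n(B^\pm-\mathbb F_n)$. With probability tending to one,
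$$\Xi_n^--L\sqrt n\,s_n\le\sqrt n(G-\mathbb F_n)\le\Xi_n^++L\sqrt n\,s_n.$$
The pairs $(\Xi_n^-,\Xi_n^+)$ are asymptotically tight. Every limit $(\Xi^-,\Xi^+)$ satisfies $\Xi^-\le\Xi^+$, and its two components have the same continuous Gaussian law. Hence $\Xi^-=\Xi^+$ almost surely, and $\|\Xi_n^+-\Xi_n^-\|\to0$ in probability. It follows that $\sqrt n(G-\mathbb F_n)$ has the same limit as $\Xi_n^+$. □
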